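# Validating Pathwise XVAs for the Cost of One Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of measuring, by simulation, the distance between a learned pathwise XVA and the unknown solution of the XVA equations. These equations are nonlinear and involve a conditional expected shortfall of their own solution. The learner is an arbitrary bounded function. We show that its true $L^2$ error can be measured, within an absolute tolerance $\varepsilon$ and any fixed relative tolerance, with $O(\varepsilon^{-2}\log(1/\varepsilon))$ simulated paths. No black-box procedure does better, and twin Monte Carlo needs of the order of $\varepsilon^{-4}$ paths even for a CVA. Our main result is that the errors at all the $n$ pricing dates can be measured together for the same cost, up to a power of $\log n$. By contrast, computing a benchmark along a single scenario requires of the order of $\min(n,\varepsilon^{-2})\,\varepsilon^{-2}$ paths, whatever the black-box method. Validating a pathwise XVA is therefore polynomially cheaper than computing it. The bounds do not depend on the number of risk factors or clients, and need no smoothness in the state and no density assumption.

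**Keywords:** a posteriori validation, twin Monte Carlo, hierarchical simulation, anticipated BSDE, expected shortfall, X-valuation adjustment (XVA).

**Mathematics Subject Classification:** 65C05, 65Y20, 62L10, 91G40, 91G60.

## 1 Introduction

### 1.1 Financial Motivation

In January 2014, JPMorgan Chase reported a charge of \$1.5bn on introducing a funding valuation adjustment (FVA) in its books. An FVA depends on the future values of the credit valuation adjustment (CVA), of the capital of the bank, and of the FVA itself. These processes live on a state space made of the market risk factors and of the default indicators of all the clients. Neural regression can approximate them, but its training comes without a usable error bound. The accuracy has to be established afterwards.

The customary check is a comparison with a nested Monte Carlo benchmark, which is affordable only for the CVA and at a few dates. Abbas-Turki, Crépey, and Saadeddine (2023) observed that no benchmark is needed in the CVA case: two conditionally independent copies of the payoff yield an unbiased estimate of the squared error. They proposed this twin Monte Carlo procedure as the validation tool for the whole XVA suite.

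Three obstacles remain.

1. The variance of the twin estimator does not vanish with the error, so that resolving an error $\varepsilon$ takes $\varepsilon^{-4}$ paths.
2. The paths must be branched anew at each pricing date.
3. Beyond the CVA, the payoff involves the unknown solution. The twin formula then measures a residual of the equation, which can be far from the error.

### 1.2 Contribution of the Paper

We remove the three obstacles. Theorem 1 measures the true error of any learner of the nonlinear XVA equations, economic capital included, with $O(\varepsilon^{-2}\log(1/\varepsilon))$ paths. Theorem 2 delivers the XVA errors at all dates for a polylogarithmic overhead. Up to logarithms, this is the cost of one time-0 Monte Carlo price. Theorem 3 shows that the dependence on $\varepsilon$ and on the confidence level is optimal. Theorem 4 shows that no method that first computes a benchmark can come close.

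In the CVA case, for a fixed relative tolerance and confidence level, the orders of magnitude are as follows.

| Task | Number of paths |
|---|---|
| Errors at $n$ dates by the twin estimator | $n\,\varepsilon^{-4}$ |
| Any benchmark along one scenario (Theorem 4) | at least $\min(n,\varepsilon^{-2})\,\varepsilon^{-2}$ |
| Errors at $n$ dates (Theorem 2) | $\varepsilon^{-2}\log(1/\varepsilon)\,(\log n)^{O(1)}$ |
| Error at one date (Theorems 1 and 3) | exactly $\varepsilon^{-2}\log(1/\varepsilon)$ |

The gap arises because the learner can be used in its own validation. Most inner paths are stopped early and completed by the learned value at the stopping date. The bias thus introduced is a martingale in the starting date, whose size is of the order of the learning error. The variance of a martingale is monotone in time, so a bisection finds the few dates at which this bias needs to be computed.

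### 1.3 Related Literature

The closest work is Abbas-Turki, Crépey, Li, and Saadeddine (2024), whose explicit XVA scheme we adopt. They estimate one-step regression errors by twin simulation and accumulate them into an upper bound on the global error. For the expected shortfall they rely on Barrera et al. (2022), which gives an upper bound involving an unknown lower bound on a conditional density. Other a posteriori estimates for BSDEs are due to Bender and Steiner (2013), Han and Long (2020) and, with jumps, Feng and Garry (2026). These require a candidate for the martingale part of the solution, and they determine the error only up to stability constants. We need no such candidate, and our stability constants enter the cost but not the accuracy.

The allocation of inner paths in nested simulation is studied by Gordy and Juneja (2010), Giles and Haji-Ali (2019) and, in bandit language, Wang et al. (2022). Jamieson, Haas, and Recht (2016) and Lee and Valiant (2021) analyze the related problem of sequential sampling from a population of biased coins. Sharp adaptive rates for a single nested expectation are the subject of the preprints of Dewasurendra (2026a, 2026b). The one-date linear case of our results belongs to this circle of questions. What we claim as new is the measurement of the true nonlinear error, at all dates at once, and its separation from the cost of computation.

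Several of our tools are borrowed. Spreading the effort over all scales of accuracy is the work investment strategy of Levin (1987). Stopping a vote early by means of a random walk comes from noisy computation (Feige et al. 1994). The recursion of Section 3.2 is a multilevel Picard scheme (Hutzenthaler et al. 2020), applied to the equation satisfied by the error, as in defect correction (Stetter 1978). The dyadic decomposition of Section 3.3 is the one behind the Rademacher–Menshov inequality.

### 1.4 Outline

Section 2 sets the equations and the cost model. Section 3 constructs the validation procedure. Section 4 gives the lower bounds, which already hold in the CVA case. The longer proofs are in Appendix A.

**Remark 1.** This is a complexity analysis, without numerical experiments. The constants and the exponents of the relative tolerance and of $\log n$ are large and have not been optimized. Errors are measured against the exact solution of the time-discretized equations.

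## 2 Validation Setup

Let $Z=(X,Y)$, which gathers the default indicators $X$ and the market factors $Y$, be a Markov chain on the dates $0,\dots,n$, with an arbitrary state space. We write $Z_{a:b}=(Z_a,\dots,Z_b)$. We denote by $\mathbb E_i$ the expectation given $Z_{0:i}$, by $|\cdot|$ a Euclidean norm, and by $\|\cdot\|$ the $L^2$ norm. Given $\alpha\in(0,1)$ and $\kappa=(1-\alpha)^{-1}$, the expected shortfall is (Rockafellar and Uryasev 2000)
$$\mathbb{ES}(\xi)=\min_y\mathbb E\,\ell_y(\xi),\qquad \ell_y(v)=y+\kappa(v-y)^+ .$$
If $|\xi|\le1$, the minimum is attained in $[-1,1]$. The conditional version is denoted by $\mathbb{ES}_i$.

### 2.1 XVA Equations

Fix an integer lag $n_1\ge1$ (one year) and let $\bar\imath=\min(i+n_1,n)$. The vector $V$ of the XVAs and the economic capital $R$ are defined by $V_n=g(Z_n)$, $R_n=0$ and, for $i<n$,
$$
\begin{aligned}
V_i&=\mathbb E_i\Big[V_{i+1}+\tfrac1n f_{i+1}(Z_{i+1},V_{i+1},R_{i+1})\Big],\\
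R_i&=\mathbb{ES}_i\Big[\Phi_i\Big(Z_{i:\bar\imath},\;V_{\bar\imath}-V_i+\tfrac1n\sum_{i<j\le\bar\imath}f_j(Z_j,V_j,R_j)\Big)\Big].
\end{aligned}\tag{1}
$$
Up to including the previous state in $Z$, this is the scheme of Abbas-Turki et al. (2024) in its XVA form. Both $V_i$ and $R_i$ are functions of $Z_i$, and we use the same symbol for such a function and for its value at $Z_i$. A *learner* is any family of measurable functions $(\widehat V_i,\widehat R_i)$ of the state, with $\widehat V_n=g$ and $\widehat R_n=0$.

**Assumption 1.** The maps $f_j(z,\cdot,\cdot)$ and $\Phi_i(z_{i:\bar\imath},\cdot)$ are $\Lambda$-Lipschitz. Moreover $|g|,|f_j|,|\Phi_i|\le\frac18$ and $|\widehat V_i|,|\widehat R_i|\le\frac14$.

The numerical values only fix the monetary unit. They imply $|V_i|,|R_i|\le\frac14$, so the condition on the learner can be enforced by a harmless clipping.

We call the model *linear* if $f$ does not depend on $(V,R)$. The CVA is of this type. One adds the cumulated discounted default loss to the state and takes its final value as $g$, with $f=0$. Then $V_i$ is the discounted CVA plus the loss realized so far.

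### 2.2 Errors and Simulation Cost

With $e_i=V_i-\widehat V_i$, the quantities to be measured are
$$\rho_i=\|e_i\|,\qquad \sigma^2=\frac1n\sum_{i<n}\|R_i-\widehat R_i\|^2,\qquad \bar\rho^2=\sigma^2+\frac1n\sum_{i<n}\rho_i^2 .$$

The model is accessed as a black box. A *call* is a draw of $Z_0$, a fresh transition from a state already obtained, or an evaluation of $g$, $f_j$ or the learner at such a state. An evaluation of $\Phi_i$ counts as $n$ calls. States are used in no other way. Procedures may be randomized and adaptive. The *cost* of a procedure is its worst-case number of calls divided by $n$, so that it is measured in paths.

Throughout, $c$ is an absolute constant and $C$ depends only on $\Lambda$ and $\alpha$. Both may change from line to line.

### 2.3 The Error Equation

For $a\le b$, define
$$\Delta_{a,b}=\widehat V_b-\widehat V_a+\frac1n\sum_{a<j\le b}f_j(Z_j,\widehat V_j,\widehat R_j),\qquad D_j=f_j(Z_j,V_j,R_j)-f_j(Z_j,\widehat V_j,\widehat R_j),$$
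and, for $i\le b$,
$$H_{i,b}=\mathbb E_i\Big[\frac1n\sum_{b<j\le n}D_j\Big].$$
The increments $\Delta_{a,b}$ are observable, additive in time and bounded by 1. The $D_j$ are unknown, and they vanish in a linear model.

**Proposition 1.** *For $a\le b$,*
$$e_a=\mathbb E_a\Big[\Delta_{a,b}+e_b+\frac1n\sum_{a<j\le b}D_j\Big],\qquad \Big\|\frac1n\sum_{a<j\le b}D_j\Big\|\le\Lambda\sqrt{\frac{b-a}{n}}\;\bar\rho. \tag{2}$$
*In particular,*
$$e_a=\mathbb E_a\Delta_{a,n}+H_{a,a},\qquad \|\mathbb E_a\Delta_{a,b}\|\le\rho_a+\rho_b+\Lambda\bar\rho. \tag{3}$$

**Proof.** For the identity in (2), iterate the first line of (1) and subtract $\widehat V_a$. The inequality follows by Cauchy–Schwarz from $\frac1n\sum_j\|D_j\|^2\le\Lambda^2\bar\rho^2$. As $e_n=0$, (3) follows. ∎

## 3 Hierarchical Validation and its Analysis

Let $x$ be a function of a random scenario $\omega$. A *$(w,G)$-sampler* of $x$ is a randomized routine that, given $\omega$ and $\delta\in(0,1]$, returns at cost at most $w\delta^{-2}$ a value $A$ such that
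$$\mathbb E\big[\,|A-x(\omega)|^2\;\big|\;\omega\big]^{1/2}\le\delta+G(\omega).$$
The function $G$ does not depend on $\delta$. A *joint* sampler of $x_1,\dots,x_q$ returns $q$ such values, with functions $G_1,\dots,G_q$, for a total cost of at most $w\delta^{-2}$.

For instance, let $i\le a<b$. Averaging $\Delta_{a,b}$ over $\lceil\delta^{-2}\rceil$ inner paths started from $Z_i$ is a sampler of $\mathbb E_i\Delta_{a,b}$, with
$$G=0,\qquad w\le c\,(b-i)/n. \tag{4}$$

### 3.1 Randomizing the Hierarchical Simulation Factor

An error of norm $\varepsilon$ may be small everywhere or large on a rare event. The first case calls for many inner paths, the second for many outer paths. Both are covered by the following identity. If $x\in[0,1]$ and $T$ is independent of $\omega$ with density $2t$ on $[0,1]$, then
$$\|x\|^2=\mathbb P\big(x(\omega)>T\big).$$
Comparing $x(\omega)$ with $T$ takes about $N=T^{-2}$ inner paths, and $\mathbb E[T^{-2}\mathbf 1_{T>\varepsilon}]=2\log(1/\varepsilon)$.

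> **Algorithm 1: one threshold trial at scale $s$, with tolerance $\eta$.**
>
> 1. Draw $\omega$ and $T$. If $T\le\eta s$, return $\chi_1=\dots=\chi_q=0$.
> 2. Play at most $\lceil3\log_2(T/(\eta s))\rceil$ rounds. In each round, call the joint sampler afresh at $\omega$ with $\delta=\eta^2T/8$. Coordinate $k$ votes $+1$ if $A_k>T$, and $-1$ otherwise. A coordinate is eliminated for good once the sum of its votes is nonpositive. Stop if none remains.
> 3. Return $\chi_k=1$ for the remaining coordinates and $\chi_k=0$ for the others.

**Proposition 2.** *Let $x_1,\dots,x_q$ take values in $[0,1]$ and have a joint sampler. Let $s\in(0,1]$ and $\eta,\beta\in(0,\frac12]$. There is a procedure that uses at most $c\,\eta^{-2}s^{-2}\log(q/\beta)$ independent scenarios, and sampler calls of total cost at most*
$$c\,w\,\eta^{-8}s^{-2}\log(2/s)\log^2(2q)\log(q/\beta),$$
*with the following property. If $\|x_k\|\le s$ and $\|G_k\|\le\eta^3s/8$ for all $k$, then, with probability at least $1-\beta$, it returns all the $\|x_k\|$ within $5\eta s$.*

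**Proof.** See Section A.1. ∎

### 3.2 Simulating the Error at a Given State

By (2), the error solves a nonlinear equation whose source term is noisy but observable, and whose nonlinear term is as small as the error itself. The source must be computed with accuracy $\delta$, whereas the nonlinear term is only needed with a relative accuracy $\gamma$. The depth and the branching of the nested simulation can thus be chosen independently of $\delta$.

**Proposition 3.** *Let $\gamma\in(0,\frac12]$. The functions $e_i$, $R_i-\widehat R_i$ and $H_{i,b}$ of $Z_i$ have samplers with $w\le C\gamma^{-12}$, whose respective functions $G_i$, $G_i'$ and $G_{i,b}$ satisfy*
$$\|G_i\|\le C\gamma(\rho_i+\bar\rho),\qquad \frac1n\sum_{i<n}\|G'_i\|^2\le C\gamma^2\bar\rho^2,\qquad \|G_{i,b}\|\le C\gamma\bar\rho .$$

**Proof.** See Section A.2. ∎

### 3.3 Sharing the Simulations Across Dates

Let $\mathcal A=\{i_1<\dots<i_q\}$ be a set of dates smaller than $n$, at which the error is known to be at most $s$. Put $K=\lceil\log_2(q+1)\rceil$ and $i_k=n$ for $q<k\le2^K$. For $i=i_k\in\mathcal A$ and $0\le l\le K$, define
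$$a_l(i)=i_{2^l\lceil k/2^l\rceil},\qquad\text{so that}\qquad i=a_0(i)\le a_1(i)\le\dots\le a_K(i)=n .$$
Let also $b(i)=\min(n,p\lceil i/p\rceil)$, where $p=\lceil\eta^2n\rceil$. Since $0\le b(i)-i\le\eta^2n$, Proposition 1 gives
$$\Big\|\,e_i-\sum_{l=0}^{K-1}\mathbb E_i\Delta_{a_l(i),a_{l+1}(i)}-H_{i,b(i)}\Big\|\le\Lambda\eta\bar\rho. \tag{5}$$

We call the $K+1$ terms subtracted in (5) *layers*. In the layer $l<K$, a *block* is a set of dates of $\mathcal A$ sharing the same value of $\lceil k/2^l\rceil$, hence the same $a_l$ and $a_{l+1}$. In the last layer, a block is a set of dates sharing the same $b(i)$.

On each block, the layer is the conditional expectation of one fixed random variable. It is therefore a martingale $(m_i)$, and
$$\|m_j-m_i\|^2=\|m_j\|^2-\|m_i\|^2,\qquad i\le j. \tag{6}$$
Thus scalar estimates of norms locate the periods over which the random variable $m_i$ is almost unchanged.

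> **Algorithm 2: the errors at all the dates of $\mathcal A$, at scale $s$.** Let $\tau=\eta/(K+1)$.
>
> 1. In each block, starting from the whole block, estimate $\|m_i\|^2$ by Proposition 2 at the first and last dates of the current interval. If the estimates increase by at most $3\tau^2s^2$, or if the interval has one date, declare it a *cell* and call its first date an *anchor*. Otherwise, split it into two disjoint halves and treat each in the same way.
> 2. For $i\in\mathcal A$, let $e_i^\circ$ be the sum over the layers of the value of the martingale at the anchor of the cell containing $i$. This is a function of the scenario $Z_{0:n}$.
> 3. Apply Proposition 2, on fresh scenarios, to the family $x_i=\min(1,|e_i^\circ|)$, $i\in\mathcal A$. The joint sampler simulates from the anchors only.

**Proposition 4.** *Let $s\in(0,1]$ and $\eta,\beta\in(0,\frac12]$. With its parameters chosen as in Section A.3, Algorithm 2 has cost at most*
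$$C\,\big(\log(2n)/\eta\big)^{c}\,s^{-2}\log(2/s)\log(1/\beta).$$
*If $\bar\rho\le s$ and $\rho_i\le s$ for all $i\in\mathcal A$, then, with probability at least $1-\beta$, it returns all the $\rho_i$, $i\in\mathcal A$, within $\eta s$. In a linear model, the condition on $\bar\rho$ is not needed and $C$ is absolute.*

**Proof.** See Section A.3. ∎

### 3.4 Complexity Analysis

No prior knowledge of the errors is needed. One starts from $s=1$ and halves $s$ repeatedly, setting aside at each stage the dates whose error has been resolved. In both theorems below, Assumption 1 holds and $\varepsilon,\eta,\beta\in(0,\frac14]$.

**Theorem 1.** *Let $\rho$ be any one of $\rho_0,\dots,\rho_{n-1},\sigma,\bar\rho$. There is a procedure of cost at most*
$$C\,\eta^{-c}\,\varepsilon^{-2}\log(1/\varepsilon)\log(1/\beta)$$
*whose output $\widetilde\rho$ satisfies, for every model and every learner,*
$$\mathbb P\big(|\widetilde\rho-\rho|\le\varepsilon+\eta(\rho+\bar\rho)\big)\ge1-\beta. \tag{7}$$

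**Theorem 2.** *There is a procedure of cost at most*
$$C\,\big(\log(2n)/\eta\big)^{c}\,\varepsilon^{-2}\log(1/\varepsilon)\log(1/\beta)$$
*whose outputs $\widetilde\rho_0,\dots,\widetilde\rho_{n-1}$ satisfy, for every model and every learner,*
$$\mathbb P\big(|\widetilde\rho_i-\rho_i|\le\varepsilon+\eta(\rho_i+\bar\rho)\ \text{ for all } i<n\big)\ge1-\beta .$$
*For linear models, the term $\bar\rho$ can be deleted and $C$ is absolute.*

**Proof.** See Section A.4 for both results. ∎

**Remark 2.** Applied to $\rho=\bar\rho$, (7) gives the confidence interval
$$\frac{\widetilde\rho-\varepsilon}{1+2\eta}\le\bar\rho\le\frac{\widetilde\rho+\varepsilon}{1-2\eta}.$$
Inserting its upper end in Theorem 2 yields simultaneous confidence intervals for all the $\rho_i$. Their endpoints involve neither $\Lambda$ nor $\alpha$.

## 4 CVA Case Study

In this section the models are scalar, with $f=0$ and $\Phi=0$. We denote by $c_0$ and $\varepsilon_0$ small positive absolute constants.

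### 4.1 Optimality of the Validation Cost

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$, $\eta\le\frac1{10}$ and $\beta\le\frac14$. Consider a procedure that achieves (7) for $\rho=\rho_1$, for all such models and all learners satisfying Assumption 1.*

*(i) For every $n\ge2$, its cost is at least $c_0\,\varepsilon^{-2}\log(1/\varepsilon)\log(1/\beta)$.*

*(ii) If $n=2$ and the procedure draws at most $N$ transitions from each state at date 1, its cost is at least $c_0\,N^{-1}\varepsilon^{-4}\log(1/\beta)$.*

**Proof.** See Section A.5. ∎

Part (i) matches Theorem 1 for fixed $\eta$. Part (ii) with $N=2$ shows that the rate $\varepsilon^{-4}$ is inherent in twin simulation, whichever estimator is built on the twin paths.

### 4.2 The Cost of a Benchmark

An *$\varepsilon$-benchmark* is a procedure that has no access to a learner, receives one scenario $Z_{0:n}$ drawn from the model, and returns values $V_i^{\mathrm b}$ such that $\|V_i^{\mathrm b}-V_i\|\le\varepsilon$ for every $i$. Nested Monte Carlo is an $\varepsilon$-benchmark of cost $O(n\varepsilon^{-2})$. For $n\le\varepsilon^{-2}$, this order cannot be improved.

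**Theorem 4.** *Let $n\ge4$ and $\varepsilon\le\varepsilon_0$. A procedure that is an $\varepsilon$-benchmark for all such models with $|g|\le\frac18$ has cost at least $c_0\min(n,\varepsilon^{-2})\,\varepsilon^{-2}$.*

**Proof.** See Section A.6. ∎

### 4.3 Conclusion

Take $n$ of order $\varepsilon^{-2}$, as required by a time scheme of strong order one half. The twin estimator then uses $\varepsilon^{-6}$ paths to validate a CVA at all dates, and a benchmark along one scenario needs $\varepsilon^{-4}$ paths. Theorem 2 validates the nonlinear XVAs at all dates with $\varepsilon^{-2}$ paths, up to logarithms.

Two questions are left open. We have not determined the best power of $\log n$ in Theorem 2. And the error on the economic capital is measured in time average, because a conditional expected shortfall lacks the martingale structure used in (6).

## A Technical Proofs

The expected shortfall is handled by the following maximal inequality, which needs no density.

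**Lemma 1.** *Let $(\xi_k,\xi'_k)$, $1\le k\le M$, be i.i.d. square integrable real pairs, and let $h_k(y)=\ell_y(\xi_k)-\ell_y(\xi_k')$. Then*
$$\Big\|\sup_y\Big|\frac1M\sum_{k=1}^M\big(h_k(y)-\mathbb Eh_k(y)\big)\Big|\,\Big\|\le\frac{4\kappa\|\xi_1-\xi_1'\|}{\sqrt M}.$$

**Proof.** With $d_k=\xi_k-\xi'_k$, we have $h_k(y)=\kappa d_k\int_0^1\mathbf 1_{\xi'_k+ud_k>y}\,du$. Let $\zeta_k$ be independent fair signs. By symmetrization and Minkowski's inequality, the left-hand side is at most
$$\frac{2\kappa}M\int_0^1\Big\|\sup_y\Big|\sum_k\zeta_kd_k\mathbf 1_{\xi'_k+ud_k>y}\Big|\,\Big\|\,du .$$
Fix $u$ and the pairs, and sort the indices by decreasing $\xi_k'+ud_k$. Each sum is then a partial sum of the $\zeta_kd_k$. By Doob's inequality, the supremum has conditional second moment at most $4\sum_kd_k^2$. ∎

### A.1 Proof of Proposition 2

Let $t_0=\eta s$, and assume the bounds on $\|x_k\|$ and $\|G_k\|$.

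*Bias.* Call coordinate $k$ *regular* if $G_k(\omega)\le\eta^2T/8$. Since $\mathbb P(T<t)\le t^2$ for all $t\ge0$, it is irregular with probability at most $64\eta^{-4}\|G_k\|^2\le t_0^2$.

Condition on $(\omega,T)$, with $T>t_0$, $k$ regular and $|x_k(\omega)-T|\ge\eta T$. By Chebyshev's inequality, each vote differs from the sign of $x_k(\omega)-T$ with probability at most $\eta^2/16$. The probability that at least half of the first $j$ votes are wrong is then at most $2^j(\eta^2/16)^{j/2}=(\eta/2)^j$. Hence:

- if $x_k\ge(1+\eta)T$, the coordinate is eliminated with probability at most $\sum_{j\ge1}(\eta/2)^j\le\eta$;
- if $x_k\le(1-\eta)T$, it survives $j$ rounds with probability at most $2^{-j}$, and all the rounds with probability at most $(t_0/T)^3$.

We have $\int_{t_0}^12t\,(t_0/t)^3dt\le2t_0^2$ and $\mathbb P(T\le t_0)=t_0^2$. So $p_k=\mathbb E\chi_k$ satisfies
$$\frac{1-\eta}{(1+\eta)^2}\|x_k\|^2-2t_0^2\le p_k\le\frac{\|x_k\|^2}{(1-\eta)^2}+3t_0^2 .$$
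It follows that $\big|\sqrt{p_k}-\|x_k\|\big|\le2\eta\|x_k\|+2t_0\le4\eta s$.

*Variance.* Let $\widetilde p_k$ be the mean of $\chi_k$ over $M=\lceil16t_0^{-2}\rceil$ independent trials. If $p_k>0$, then
$$\mathbb E\big(\sqrt{\widetilde p_k}-\sqrt{p_k}\big)^2\le\mathbb E(\widetilde p_k-p_k)^2/p_k\le1/M,$$
and the case $p_k=0$ is trivial. Thus $\sqrt{\widetilde p_k}$ is within $5\eta s$ of $\|x_k\|$ with probability at least $15/16$.

*Cost.* Condition on $T=t>t_0$. A round costs at most $64w\eta^{-4}t^{-2}$. If all the coordinates are regular and satisfy $x_k\le(1-\eta)t$, the expected number of rounds is at most
$$\sum_{j\ge0}\min(1,q2^{-j})\le3+\log_2q .$$
By Markov's inequality, the complementary event has probability at most $5qs^2/t^2$. The expected cost of a trial is therefore at most
$$128\,w\eta^{-4}\int_{t_0}^1\Big[3+\log_2q+\Big(1+3\log_2\frac t{t_0}\Big)\min\Big(1,\frac{5qs^2}{t^2}\Big)\Big]\frac{dt}t .$$
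The integral is at most $c\,[\log(2q)\log(1/t_0)+\log^2(2q/\eta)]$. So a trial costs on average at most
$$W=c\,w\eta^{-6}\log(2/s)\log^2(2q).$$

We abort the $M$ trials, returning zeros, before their total cost exceeds $16MW$. This happens with probability at most $1/16$, so each coordinate is correctly estimated with probability at least $7/8$. We then take coordinatewise medians over $\lceil c\log(q/\beta)\rceil$ independent repetitions, and conclude by Hoeffding's inequality and a union bound. Because of the abort rule, the cost bound holds even when the bounds on $\|x_k\|$ and $\|G_k\|$ fail. ∎

### A.2 Proof of Proposition 3

*Step 1: a fixed point equation for the errors.* We introduce four kinds of nodes. Each node $\nu$ has an unknown $x(\nu)$ and a random *draw*. The draw determines at most three children, and a function $F$ with one argument per child.

- **Value node** $(i,z)$, $i<n$, with $x=e_i(z)$. Draw $Z_{i:n}$ from $Z_i=z$. The child is the sum node $(i,Z_{i:n})$, and $F(u)=\Delta_{i,n}+u$.
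- **Tail node** $(i,b,z)$, with $x=H_{i,b}(z)$. Draw $Z_{i:n}$ from $z$. The child is the sum node $(b,Z_{b:n})$, and $F(u)=u$.
- **Capital node** $(i,z)$, $i<n$, with $x=R_i(z)-\widehat R_i(z)$. Draw $Z_{i:\bar\imath}$ from $z$. The children are the value nodes $(\bar\imath,Z_{\bar\imath})$ and $(i,z)$ and the sum node $(i,Z_{i:\bar\imath})$, and
$$F(u_1,u_2,u_3)=\Phi_i(Z_{i:\bar\imath},\Delta_{i,\bar\imath}+u_1-u_2+u_3)-\widehat R_i(z).$$
If $\bar\imath=n$, the first child is omitted and $u_1=0$.
- **Sum node** $(a,z_{a:b})$, with $x=\frac1n\sum_{a<j\le b}D_j(z_j)$. Draw $J$ uniformly in $\{1,\dots,n\}$. If $a<J\le\min(b,n-1)$, the children are the value node and the capital node at $(J,z_J)$, and
$$F(u_1,u_2)=f_J\big(z_J,\widehat V_J(z_J)+u_1,\widehat R_J(z_J)+u_2\big)-f_J\big(z_J,\widehat V_J(z_J),\widehat R_J(z_J)\big).$$
Otherwise there is no child and $F=0$.

Write $F(x)$ for $F$ evaluated at the unknowns of the children. By (1) and (3), $x(\nu)=\mathbb{ES}(F(x))$ at capital nodes, and $x(\nu)=\mathbb EF(x)$ at the other nodes. Moreover $|F(0)|\le1$ at all nodes, $|F|\le1$ at capital nodes, and
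$$|F(u)-F(u')|^2\le L\sum_k|u_k-u_k'|^2,\qquad L=3\max(1,\Lambda^2).$$
A draw and an evaluation of $F$ cost $O(1)$ paths.

For a nonnegative function $\phi$ on the nodes, let $\mathcal K\phi(\nu)$ be the expected sum of $\phi$ over the children of $\nu$. Along any line of descent, the date increases at least once every three generations. Hence $\mathcal K$ is nilpotent.

*Step 2: the estimator.* Fix an integer $N\ge1$ and set $x^0=0$. For $p\ge1$, at a capital node, let $x^p(\nu)$ be the minimum over $y\in[-1,1]$ of
$$\frac1N\sum_{k=1}^N\ell_y\big(F_{0,k}(0)\big)+\sum_{l=1}^{p-1}\frac1{8^{p-l}}\sum_{k=1}^{8^{p-l}}\Big[\ell_y\big(F_{l,k}(x^l)\big)-\ell_y\big(F_{l,k}(x^{l-1})\big)\Big]. \tag{8}$$
Here the $F_{l,k}$ come from independent draws. For each draw, $x^l$ and $x^{l-1}$ are simulated recursively at its children with fresh randomness. At the other nodes, $x^p(\nu)$ is given by (8) with $\ell_y$ replaced by the identity.

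The number of draws is at most $64^pN$. Indeed, by induction, it is at most
$$N+\sum_{l=1}^{p-1}8^{p-l}\big(1+3\cdot64^lN+3\cdot64^{l-1}N\big)\le N+\tfrac47\,64^pN .$$

*Step 3: the error recursion.* Let $r_p(\nu)=\mathbb E|x^p(\nu)-x(\nu)|^2$. The Lipschitz property gives $\mathbb E|F(x^l)-F(x)|^2\le L\,\mathcal Kr_l(\nu)$.

The expectation of (8) telescopes to $\mathbb E\ell_y(F(x^{p-1}))$. For every $y$, this is within $\kappa\sqrt{L\mathcal Kr_{p-1}}$ of $\mathbb E\ell_y(F(x))$. We bound the fluctuation of each average in (8), uniformly in $y$, by Lemma 1, taking $\xi'_k=0$ for the first average. At the other nodes, we use the variance of a sample mean instead. As the minima of two functions differ by at most their uniform distance, in all cases
$$\sqrt{r_p}\le\kappa\sqrt{L\mathcal Kr_{p-1}}+\frac{4\kappa}{\sqrt N}+4\kappa\sum_{l=1}^{p-1}8^{-(p-l)/2}\Big(\sqrt{L\mathcal Kr_l}+\sqrt{L\mathcal Kr_{l-1}}\Big).$$
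By Cauchy–Schwarz with the weights $2^{-(p-l)}$, there is $C_0=C_0(\Lambda,\alpha)$ such that
$$r_p\le C_0\Big(\frac1N+\sum_{l=0}^{p-1}4^{-(p-l)}\mathcal Kr_l\Big),\qquad p\ge1. \tag{9}$$

Define the finite sums
$$\phi=\sum_{k\ge0}(C_0\mathcal K)^k\mathbf 1,\qquad \psi=\sum_{k\ge0}(C_0\mathcal K)^k|x|^2 .$$
They satisfy $\phi=1+C_0\mathcal K\phi$ and $\psi=|x|^2+C_0\mathcal K\psi$. We claim that
$$r_p\le\frac{C_0}N\phi+2^{-p}\psi. \tag{10}$$
This holds for $p=0$, as $r_0=|x|^2$. If it holds for all $l<p$, then (9) gives
$$r_p\le\frac{C_0}N\Big(1+\frac13C_0\mathcal K\phi\Big)+2^{-p}C_0\mathcal K\psi,$$
which implies (10).

*Step 4: bounds uniform in $n$.* Let $\psi_i$ and $\psi'_i$ be the expectations of $\psi$ at the value node and at the capital node $(i,Z_i)$, with $\psi_n=0$. Put $S_a=\frac1n\sum_{a<j<n}(\psi_j+\psi_j')$, which is nonincreasing in $a$.

By (2), the expectation of $\psi$ at a sum node $(a,Z_{a:b})$ is at most $\Lambda^2\bar\rho^2+C_0S_a$. By the Markov property,
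$$\psi_i\le\rho_i^2+C(\bar\rho^2+S_i),\qquad \psi_i'\le\|R_i-\widehat R_i\|^2+C(\psi_i+\psi_{\bar\imath}+\bar\rho^2+S_i).$$
Therefore $S_{n-1}=0$ and, for $0\le i<n$,
$$S_{i-1}\le\Big(1+\frac Cn\Big)S_i+\frac Cn\Big(\rho_i^2+\rho_{\bar\imath}^2+\|R_i-\widehat R_i\|^2+\bar\rho^2\Big).$$
The map $i\mapsto\bar\imath$ is injective where $\bar\imath<n$, and $\rho_n=0$. So the discrete Gronwall lemma gives $S_{-1}\le C\bar\rho^2$. Consequently
$$\psi_i\le\rho_i^2+C\bar\rho^2,\qquad \frac1n\sum_{i<n}\psi_i'\le C\bar\rho^2,$$
and the expectation of $\psi$ at a tail node $(i,b,Z_i)$ is at most $C\bar\rho^2$.

The same argument, with suprema over the states in place of expectations and all the source terms equal to 1, gives $\phi\le C$.

Finally, take $N=\lceil C\delta^{-2}\rceil$ and $p=\lceil2\log_2(1/\gamma)\rceil$. By (10), $x^p$ is a sampler with $G=\gamma\sqrt\psi$ and $w\le C\gamma^{-12}$. ∎

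### A.3 Proof of Proposition 4

We establish the accuracy $C\eta s$. The statement follows on replacing $\eta$ by $\eta/C$. Set
$$\Lambda_1=2+\Lambda,\qquad \eta_1=\frac{\tau^2}{15\Lambda_1^2},\qquad Q=1+\frac{2K\Lambda_1^2}{\tau^2}.$$

*Step 1: size and cost of the martingales.* All the dates $a_l(i)$ belong to $\mathcal A\cup\{n\}$. So, by (2), (3) and Jensen's inequality, the martingale of each block satisfies $|m_i|\le1$ and $\|m_i\|\le\Lambda_1s$.

Consider a layer $l<K$. Its blocks with $\lceil k/2^l\rceil$ even have $a_l=a_{l+1}$, so their martingale is zero and needs no simulation. Each other block is contained in the first half of its own dyadic range of $2^{l+1}$ indices $k$. Its inner paths run between the first and last dates of that range. These periods have disjoint interiors. By (4), each block thus has a constant $w$ valid for the samplers at all its dates, and these constants sum to at most $c$ over the layer.

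The last layer has at most $\eta^{-2}+2$ blocks. We use there the samplers of Proposition 3, with $\gamma=\eta_1^3/C$ so small that $\|G_{i,b}\|\le\eta_1^3s/8$. Altogether,
$$w_{\rm tot}:=\sum_{\text{blocks}}w\le C\big(K+\eta^{-2}\gamma^{-12}\big). \tag{11}$$

*Step 2: finding the anchors.* For each of the $q(K+1)$ pairs of a date and a layer, define an estimate of $\|m_i\|$ by Proposition 2. We apply it to the single function $|m_i|$, with scale $s_1=\min(1,\Lambda_1s)$, tolerance $\eta_1$ and failure probability $\beta_1=\beta/(2q(K+1))$.

All these estimates take their scenarios from one common pool of $c\,\eta_1^{-2}s^{-2}\log(1/\beta_1)$ independent paths. They are all defined, but only those requested by the bisection are computed. By a union bound, with probability at least $1-\beta/2$, they are all within $5\eta_1s_1$ of their targets. Their squares are then within $15\eta_1s_1^2\le\tau^2s^2$ of the $\|m_i\|^2$. We work on this event.

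Over an interval that is split, $\|m_i\|^2$ increases by more than $\tau^2s^2$. By (6), it is nondecreasing over the block, and it is at most $\Lambda_1^2s^2$. Hence at most $\Lambda_1^2/\tau^2$ intervals are split at each depth of the bisection, and splits occur at no more than $K$ depths. So at most $Q$ intervals are examined in each block. We abort the algorithm if this number is about to be exceeded, which can only happen outside the event.

Over a cell, $\|m_i\|^2$ increases by at most $5\tau^2s^2$. By (6), $m_i$ is within $\sqrt5\,\tau s$, in $L^2$, of its value at the anchor. Summing over the $K+1$ layers and using (5), we obtain
$$\|e_i-e_i^\circ\|\le(\sqrt5+\Lambda)\eta s,\qquad i\in\mathcal A. \tag{12}$$
Apart from the pool, this step costs at most $c\,Q\,w_{\rm tot}\,\eta_1^{-8}s^{-2}\log(2/s)\log(1/\beta_1)$.

*Step 3: the joint estimation.* Condition on the anchors. Given a scenario and $\delta$, call the sampler of each anchor once, with accuracy $\delta/(K+1)$. For each $i$, add the $K+1$ relevant outputs and apply the 1-Lipschitz map $v\mapsto\min(1,|v|)$. This is a joint sampler of the $x_i$, with $w\le Q(K+1)^2w_{\rm tot}$. Only the last layer contributes to its functions $G$, whose norms are thus at most $\eta_1^3s/8$.

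Since $|e_i|\le1$, (12) gives $\big|\|x_i\|-\rho_i\big|\le(\sqrt5+\Lambda)\eta s$. In particular $\|x_i\|\le s_2:=\min(1,(3+\Lambda)s)$. Proposition 2, with scale $s_2$, tolerance $\eta_1$ and failure probability $\beta/2$, then returns all the $\rho_i$ within $C\eta s$.

The quantities $Q$, $w_{\rm tot}$, $\eta_1^{-1}$, $K$ and $\log(2q)$ are all at most $C(\log(2n)/\eta)^c$, which gives the cost bound. In a linear model $D=0$. The last layer then vanishes, and the proof applies with $\Lambda=0$ and no reference to $\bar\rho$. ∎

### A.4 Proof of Theorems 1 and 2

Let $\eta'=\eta/8\le1/32$. We use a routine that, at a scale $s$ bounding both $\bar\rho$ and its targets, estimates the targets within $\eta's$.

For Theorem 2, this routine is given by Proposition 4. For Theorem 1, it is Proposition 2 with $q=1$ and tolerance $\eta'/5$, applied to the samplers of Proposition 3 with $\gamma=\eta'^3/C$. For the target $\rho_i$, the scenario is $Z_i$ and $x=|e_i|$. For $\sigma$ and $\bar\rho$, the scenario is $(I,Z_I)$, with $I$ uniform in $\{0,\dots,n-1\}$, and $x$ is respectively $|R_I-\widehat R_I|$ and $|(e_I,R_I-\widehat R_I)|$.

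With failure probability $\beta'$, the routine costs at most $\Gamma s^{-2}\log(2/s)\log(1/\beta')$. Here $\Gamma=C\eta^{-c}$ for Theorem 1 and $\Gamma=C(\log(2n)/\eta)^c$ for Theorem 2.

*Descending the scales.* Given a floor $s_0\in[\varepsilon,1]$, run the routine with fresh randomness at the scales $s=1,\frac12,\frac14,\dots$ that are at least $s_0$, with $\beta'=\beta s_0/(4s)$. A target whose estimate exceeds $s/4$ keeps this estimate and is removed. The targets that remain at the end keep their last estimate.

The $\beta'$ sum to at most $\beta/2$. Summing the geometric series, the total cost is at most $c\,\Gamma\varepsilon^{-2}\log(1/\varepsilon)\log(1/\beta)$.

Suppose that no run fails. A target that is retained at scale $s$ is at most $s/4+\eta's\le s/2$, as required at the next scale. A target $\rho$ that is removed is at least $s/8$, so its estimation error is at most $8\eta'\rho$. The last scale is less than $2s_0$. Hence every target satisfies
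$$|\widetilde\rho-\rho|\le8\eta'\rho+2\eta's_0, \tag{13}$$
provided that $\bar\rho\le s$ at each scale where the routine is run.

*Choosing the floor.* First apply this scheme to the single target $\bar\rho$, with the routine of Theorem 1 and $s_0=\varepsilon$. The proviso then holds automatically. By (13), the output $r$ satisfies $|r-\bar\rho|\le\bar\rho/4+\varepsilon/16$. Consequently $s_0=\min(1,\varepsilon+2r)$ satisfies
$$\bar\rho\le s_0\le2\varepsilon+3\bar\rho .$$
Now apply the scheme to the desired targets with this floor. With overall probability at least $1-\beta$, (13) gives
$$|\widetilde\rho-\rho|\le8\eta'\rho+6\eta'\bar\rho+4\eta'\varepsilon\le\varepsilon+\eta(\rho+\bar\rho).$$
For Theorem 2 in a linear model, there is no proviso and we take $s_0=\varepsilon$ directly. ∎

### A.5 Proof of Theorem 3

In this section and the next, payoffs and learners are bounded by 1. Dividing them by 8 restores Assumption 1 and only changes the constants. We take $\widehat R=0$.

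Let $B$ be the cost of the procedure and $r=10\varepsilon$. Consider a null model in which the learner is exact, and an alternative in which $\rho_1\ge0.4r$ and $\bar\rho\le r$. By (7), the event $\{\widetilde\rho\le\varepsilon\}$ has probability at least $1-\beta$ under the null and at most $\beta$ under the alternative. The laws $P_0$ and $P$ of the observations thus satisfy
$$\mathrm{KL}(P_0\,\|\,P)\ge(1-2\beta)\log\frac{1-\beta}\beta\ge\frac14\log\frac1\beta. \tag{14}$$

**(i)** *The models.* Let $h=(n-1)^{-1/2}$ and let $Z_0$ be constant. At date 1, a parameter $\theta$ is drawn and stored in the state, and we set $W_1=0$. At each later step, $W$ moves by $h$ times a sign with mean $\theta$. Take
$$g=\sin W_n,\qquad \widehat V_0=0,\qquad \widehat V_i=(\cos h)^{n-i}\sin W_i\quad(i\ge1).$$
Under the null, $\theta=0$ and the learner is exact.

Let $J$ be the largest integer such that $r^264^J\le\frac12$. For $1\le j\le J$, put
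$$\lambda_j=h8^{-j},\qquad d_j=\tanh\lambda_j,\qquad \pi_j=r^264^j .$$
Under the alternative $j$, $\theta=d_j$ with probability $\pi_j$, and $\theta=0$ otherwise.

On $\{\theta=d_j\}$, coupling the signs with fair ones gives $|e_i|\le(n-1)hd_j\le8^{-j}$ for $i\ge1$. Since also $e_0=\mathbb Ee_1$, we get $\bar\rho\le r$. On the same event, $e_1$ is the imaginary part of $(\cos h+\mathrm i\,d_j\sin h)^{n-1}$. The modulus of this number is at least $(\cos h)^{n-1}\ge\frac12$. Its argument $(n-1)\arctan(d_j\tan h)$ lies between $0.9\cdot8^{-j}$ and $1.6\cdot8^{-j}$. Hence $\rho_1\ge0.4r$, and (14) applies to each alternative.

*The information on one alternative.* We reveal all the signs to the procedure, which can only help it. Suppose that $t$ signs, with sum $S$, have been drawn among the descendants of some date-1 state. The likelihood ratio of $\theta=d_j$ to $\theta=0$ for that state is
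$$L^j=\exp(\lambda_jS-t\log\cosh\lambda_j).$$
Fix $j$ and drop it from the notation. The likelihood ratio of all the observations is $\prod(1+\pi(L-1))$, the product being over the date-1 states. Under $P_0$, $\sum(L-1)$ is a centered martingale along the successive calls, whose number is bounded. Therefore
$$\mathrm{KL}(P_0\|P_j)=\mathbb E_0\sum\varphi(L),\qquad \varphi(L)=\pi(L-1)-\log\big(1+\pi(L-1)\big),$$
where $\mathbb E_0$ denotes here the expectation under $P_0$.

Define $\Psi$ on $[0,\infty)$ by $\Psi(1)=\Psi'(1)=0$ and
$$\Psi''=2\pi^2\mathbf 1_{[0,7/2]}+5\pi\mathbf 1_{[5/2,7/2]} .$$
For $L\le\frac72$, we have $\varphi(L)\le\pi^2(L-1)^2\le\Psi(L)$, because $u-\log(1+u)\le u^2$ for $u\ge-\frac12$. For $L\ge\frac72$, we have $\varphi(L)\le\pi(L-1)\le5\pi(L-3)\le\Psi(L)$.

Under $P_0$, a new sign changes one $L$ into $L(1\pm d)$, with equal probabilities. As $d\le\frac18$, the interval between these two values meets $[0,\frac72]$ only if $L\le4$, and meets $[\frac52,\frac72]$ only if $2\le L\le4$. By Taylor's formula and $\pi d^2\le r^2h^2$, the conditional expectation of the increase of $\sum\Psi(L)$ is at most
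$$8d^2\big(2\pi^2+5\pi\mathbf 1_{2\le L\le4}\big)\le r^2h^2\big(16\pi+40\cdot\mathbf 1_{2\le L\le4}\big). \tag{15}$$

*A sign is informative on at most two alternatives.* For given $(t,S)$, at most two indices $j$ satisfy $2\le L^j\le4$. Indeed, let $\lambda'$ be the largest of the corresponding $\lambda_j$. Since $\lambda^2/3\le\log\cosh\lambda\le\lambda^2/2$ on $[0,1]$, we have $S>t\lambda'/3$. Any other such $\lambda_j$ is at most $\lambda'/8$, so that
$$\lambda_jS/2\le\log L^j\le\lambda_jS .$$
It follows that $\lambda_jS\in[\log2,4\log2]$. As successive $\lambda_j$ differ by a factor 8, this holds for at most one $j$.

We sum (15) over $j$ and over the at most $nB$ signs. Using $\sum_j\pi_j\le1$ and (14), we get
$$\frac J4\log\frac1\beta\le\sum_{j=1}^J\mathrm{KL}(P_0\|P_j)\le96\,r^2h^2nB\le192\,r^2B .$$
For $\varepsilon\le\varepsilon_0$, $J$ is at least a constant multiple of $\log(1/\varepsilon)$, which proves (i).

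**(ii)** Let $g$ be a sign with mean $\theta$, where $\theta$ is drawn at date 1, and take $\widehat V_0=\widehat V_1=0$. Under the null, $\theta=0$. Under the alternative, $\theta=\pm r$ with equal probabilities, so that (14) applies.

Under the alternative, after signs with sum $S$ have been seen from a state, the next one has conditional mean $u=r\tanh(S\operatorname{artanh}r)$. It contributes $-\frac12\log(1-u^2)\le4r^4S^2$ to the relative entropy.

Let $N_k\le N$ be the number of signs drawn from the $k$-th state, and let $S_{k,t}$ be their partial sums. The variable $N_k$ is a stopping time for this sequence of signs, once its filtration is enlarged by all the other randomness. By optional stopping,
$$\mathbb E_0\sum_{t<N_k}S_{k,t}^2\le\sum_{t<N}\mathbb E_0S^2_{k,\min(t,N_k)}\le N\,\mathbb E_0N_k .$$
Since $\sum_kN_k\le2B$, the chain rule gives $\mathrm{KL}(P_0\|P)\le8r^4NB$. We conclude by (14). ∎

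### A.6 Proof of Theorem 4

*The model.* Let $a=12\varepsilon$, and let $m\ge2$ be the largest even integer not exceeding $\min(n/2,1/(4a^2))$. Up to date $m$, the state is a symmetric random walk $S$ with steps $\pm a$ and $S_0=0$. At date $m+1$, a sign with mean $\frac12\sin S_m$ is drawn. It is carried unchanged to date $n$, where it is paid. Thus
$$V_k=\tfrac12(\cos a)^{m-k}\sin S_k,\qquad k\le m .$$

We reveal to the procedure the steps of the walk in all the transitions that it simulates itself. For odd $k<m$, let $N_k$ be the number of distinct payoff draws that it observes on paths branching from the given scenario at date $k$. Each such draw takes at least $n-m\ge n/2$ transitions, which serve no other draw. The cost is therefore at least $\frac12\sum_k\mathbb EN_k$.

*A two-point problem at each odd date.* Fix an odd $k<m$ and consider the event
$$E=\{S_{k-1}=S_{k+1},\ |S_{k-1}|\le1\}$$
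for the given scenario. Since $ma^2\le\frac14$, Chebyshev's inequality gives $\mathbb P(E)\ge\frac38$.

Condition on all the $S_i$, $i\ne k$. On $E$, $S_k=S_{k-1}\pm a$ with equal probabilities. Let $P_\pm$ be the corresponding laws of the observations. The two values $v_\pm$ of $V_k$ satisfy
$$v_+-v_-=(\cos a)^{m-k}\cos S_{k-1}\,\sin a\ge\tfrac25a .$$
For any real $v$, $(v-v_+)^2+(v-v_-)^2\ge\frac12(v_+-v_-)^2$. So the conditional mean squared error is at least $\frac14(v_+-v_-)^2(1-\mathrm{TV}(P_+,P_-))$, where TV is the total variation distance. Hence
$$\varepsilon^2\ge\tfrac3{200}\,a^2\big(1-\mathbb E[\mathrm{TV}(P_+,P_-)\mid E]\big).$$
As $a=12\varepsilon$, this forces $\mathbb E[\mathrm{TV}(P_+,P_-)\mid E]\ge\frac12$. By the Pinsker and Jensen inequalities, $\mathbb E[\mathrm{KL}(P_+\|P_-)\mid E]\ge\frac12$.

*Counting the observations.* The only observations whose conditional law differs under $P_+$ and $P_-$ are the $N_k$ payoff draws. For each of them, the two means lie in $[-\frac12,\frac12]$ and differ by at most $a$. Each thus contributes at most $\frac43a^2$ to the relative entropy. By the chain rule,
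$$\mathbb E\big[N_k\,\big|\,E,\ S_k=S_{k-1}+a\big]\ge\frac3{8a^2},\qquad\text{hence}\qquad \mathbb EN_k\ge\frac9{128a^2}.$$
Summing over the $m/2$ odd dates, the cost is at least $m/(60a^2)$, which is the claim. ∎
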